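# Oligopoly Dynamic Pricing in Exact Equilibrium: Minimax Regret with Two and with More Sellers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast competing sellers can learn an unknown demand curve when their learning rules must form an equilibrium. Prices are public, sales are private, marginal costs may differ, and profits are discounted by $1-1/T$. Valuations have an arbitrary distribution on a known interval above the costs and below the price cap. Play must be an exact Nash equilibrium under every demand curve and after every joint history. Regret is measured from the Pareto frontier under known demand. We show that the minimax regret is $\Theta(T^{3/4})$ with two sellers and $\Theta(T^{2/3})$, the monopolist's rate, with any larger fixed number. More generally, suppose a monopolist can learn a class of such curves with regret $O(T^\gamma)$, where $1/2\le\gamma\le2/3$. Then three or more sellers can do the same in equilibrium, and two sellers can guarantee $O(T^{1/(2-\gamma)})$. For each such $\gamma$ there is a class on which both bounds are tight.**

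***Index Terms*—Dynamic pricing, repeated game, ex post equilibrium, private learning, minimax regret.**

## I. Introduction

### A. Learning Demand in Equilibrium

Several sellers compete in price for a stream of customers. None knows the demand curve, and each sees only its own sales. Zhai and Zhao [1] asked whether such sellers can learn efficiently with strategies that are subgame perfect under every possible curve. For finitely many curves, they proposed a collusive strategy with bounded regret.

Their payoffs are long-run averages. This criterion ignores every sublinear gain, so it places no incentive constraint at the scale on which regret is measured. It leaves open whether self-interest slows learning down.

We answer this question. We keep the information structure and equilibrium notion of [1], but discount profits by $1-1/T$, so that every gain counts. Valuations may have any distribution on a known interval above the costs and below the price cap. The benchmark is the Pareto frontier under known demand. For a fixed number $N$ of sellers, we obtain the following regret rates.

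| Demand class | $N=2$ | $N\ge3$ |
|---|---|---|
| All such demand curves | $\Theta(T^{3/4})$ | $\Theta(T^{2/3})$ |
| Any subclass with monopoly regret $O(T^\gamma)$, $\frac12\le\gamma\le\frac23$ | $O(T^{1/(2-\gamma)})$ | $O(T^\gamma)$ |

For every such $\gamma$, both bounds in the second row are tight on some class. In particular, there is a class on which three sellers have regret $\Theta(\sqrt T)$ and two have $\Theta(T^{2/3})$. Our equilibria use no payments, no mediator, and no messages other than prices.

The duopoly lower bound comes from an identity. Every two-seller equilibrium also solves, with at most twice its worst-case regret, a problem in which each seller's profit comes from one market and its observations from another. In that problem, informative prices can be made uniformly costly.

With three sellers, one can experiment freely while a second audits it and the third collects the gains from the experiments. No seller's choices within this arrangement affect its own profit.

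### B. Related Work

The closest works are [1] and its equal-cost predecessor [2]. Their benchmark has the colluding sellers share a common price, whereas ours is the Pareto frontier, which under unequal costs calls for taking turns [3]. The monopoly exponent $2/3$, and the use of perturbed equal-revenue curves to prove it, are due to Kleinberg and Leighton [4]. Work on algorithmic collusion such as [5], [6] studies particular learning rules without requiring them to be best responses among all strategies.

Folk theorems with private learning [7–9] concern finitely many states and limiting payoffs, which corresponds to regret $o(T)$. Rates of convergence have been found for games with known payoffs [10]. Brafman and Tennenholtz [11] proposed that learning algorithms should themselves be in equilibrium. Boursier and Perchet [12] obtained logarithmic regret in approximate Nash equilibria of multi-player bandits.

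Truthfulness forces regret of order $T^{2/3}$ in deterministic bandit auctions [13], [14], but randomization removes that barrier [15]. Our lower bound holds for randomized strategies. We know of no earlier determination of the minimax regret of exact equilibria in this pricing game.

We borrow several ideas. Our identity builds on the exchangeability of belief-free strategies [16] and the joint rationality condition of [17]. Using a third player to make a report irrelevant to its sender goes back to [18]. Audits by a committed planner are studied in [19]. We also use Blume's Bertrand equilibrium [20], jointly controlled lotteries [21], and randomized multilevel estimation [22].

## II. Preliminaries

Consider $N$ players who act in slots $t=0,1,\dots$. A state $\rho$ is fixed in a known set $\mathcal F$. Actions are public, and each player also receives private signals. Player $i$'s history $h_i$ consists of all past actions and its own past signals. A strategy $\sigma_i$ maps $h_i$ measurably to a distribution over actions. With stage payoffs $u_i^\rho\in[0,1]$, action profiles $a_t$, and $\delta=1-1/T$, the payoff is

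$$U_i^\rho(\sigma)=\mathbb E\sum_{t\ge0}\delta^t u_i^\rho(a_t).$$

**Definition 1.** A profile $\sigma$ is an *equilibrium on $\mathcal F$* if, for every $\rho\in\mathcal F$ and every joint history $(h_1,\dots,h_N)$, the continuation profile $(\sigma_i|_{h_i})_i$ is a Nash equilibrium of the repeated game with state $\rho$.

This is the subgame perfection of [1, Definition 1], applied to discounted payoffs. It makes each strategy optimal under every prior on $\mathcal F$.

Besides standard probability inequalities, we use one published result [23]. For $K$ arms with i.i.d. rewards in $[0,1]$ and a horizon $n$, the MOSS policy has expected regret $O(\sqrt{Kn})$, with a universal constant.

Throughout, $T$ is sufficiently large. Asymptotic bounds are uniform in $\rho$. Their constants may depend on the fixed data of the problem, including $N$.

## III. Problem Formulation

There are $N\ge2$ sellers with known costs $0\le c_1\le\dots\le c_N$. Valuations lie in a known interval $[p_0,1]$, where $c_N<p_0<1$. Accordingly, let $\mathcal D$ be the set of all nonincreasing functions $\rho:[0,2]\to[0,1]$ that equal $1$ on $[0,p_0]$ and $0$ on $(1,2]$.

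In each slot the sellers simultaneously post prices, seller $i$ choosing from $[c_i,2]$. A customer approaches a seller $i_t$, chosen uniformly among those with the lowest price $p_t$, and buys with probability $\rho(p_t)$. Each seller privately observes whether it made a sale. Its stage payoff is its expected profit given the prices. Put

$$r_i^\rho(p)=(p-c_i)\rho(p),\qquad \pi_i^\rho=\sup_p r_i^\rho(p),\qquad g=p_0-c_N .$$

Then $g\le\pi_i^\rho\le1$. We omit $\rho$ when it is clear.

**Definition 2.** A class $\mathcal F\subseteq\mathcal D$ is *$\gamma$-learnable* if there is a constant $A$ with the following property. For every $i$ and $n$, some $n$-step monopoly policy with prices in $[p_0,1]$ satisfies

$$\mathbb E\sum_{t=1}^n\big(\pi_i-r_i(p_t)\big)\le An^\gamma\qquad\text{for all }\rho\in\mathcal F.$$

Rounding a price down by at most $1/K$ loses at most $1/K$. MOSS on a grid of $\lceil n^{1/3}\rceil$ prices therefore shows that $\mathcal D$ is $2/3$-learnable. We take $\gamma\in[1/2,2/3]$ and write $\alpha=1-\gamma$.

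## IV. Pricing under a Known Demand Model

Let $S_i(\rho)=U_i^\rho/\pi_i^\rho$. This is the discounted number of customers that seller $i$ would need, as a monopolist, to earn its payoff. Each slot has one customer, so $\sum_iS_i\le T$.

Conversely, fix shares $s_i\ge0$ that sum to one. Giving seller $i$ the market with probability $s_i$ attains, or approaches arbitrarily closely, the payoffs $s_iT\pi_i$. These payoffs thus form the Pareto frontier.

Deviations can be punished without knowing $\rho$. Let $z_1=c_2-c_1$ and $z_i=0$ for $i>1$.

**Lemma 1** (cf. [20]). There is a single stage profile that is a Nash equilibrium with payoffs $(z_i)$ under every $\rho\in\mathcal D$.

*Proof.* Seller 1 posts $c_2$, and sellers $i\ge3$ post $2$. If $z_1=0$, seller 2 also posts $c_2$, and nobody can earn a profit.

Otherwise seller 2 posts uniformly in $(c_2,c_2+z_1]$. Seller 1 earns $z_1$ at $c_2$ and less at lower prices. At $c_2+x$ it earns at most $(z_1+x)(1-x/z_1)^+\le z_1$. No other seller can win at a profitable price. ∎

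Call the shares $s$ *admissible* if they are positive and $s_1>(c_2-c_1)/(p_0-c_1)$. Such shares exist because $c_2<p_0$. Fix admissible shares and put

$$\mu=\min_i\big(s_i(p_0-c_i)-z_i\big)\in(0,1),\qquad \eta=\mu/4.$$

Then $s_i\pi_i\ge z_i+\mu$ for every $i$ and $\rho$.

## V. Pricing under an Unknown Demand Model

Regret is the total profit loss, with each seller's loss measured in units of its monopoly profit. Writing $\Delta_i^\rho(p)=1-r_i^\rho(p)/\pi_i^\rho$, we define

$$R^\rho(\sigma)=\sum_i\frac{s_iT\pi_i-U_i}{\pi_i}=T-\sum_iS_i=\mathbb E\sum_t\delta^t\Delta_{i_t}(p_t).\tag{1}$$

This does not depend on $s$. We call $\Delta_{i_t}(p_t)\in[0,1]$ the *loss* in slot $t$, and note that $\Delta_i(p)\le(\pi_i-r_i(p))/g$. The minimax regret is

$$R_N^*(\mathcal F,T)=\inf_{\sigma\text{ equilibrium on }\mathcal F}\ \sup_{\rho\in\mathcal F}R^\rho(\sigma).$$

Throughout this section, $\mathcal F$ is $\gamma$-learnable.

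### A. Epochs, Probes and Surveys

We use four kinds of slots.

- Seller $i$ *sells at* $p\in[p_0,1]$: it posts $p$ and the others post $2$.
- An *idle* slot: all sellers post $2$.
- A seller *announces* a number from a specified range: it encodes the number as a price in $(1,2]$, and the others post $2$.
- A *lottery*: all sellers post independent uniform prices in $(1,2]$. The fractional part of their sum is used as a public random number. It remains uniform and independent of the past if one seller deviates.

An *epoch protocol* specifies each seller's permitted prices as a function of earlier prices in the epoch. It also prescribes how the seller chooses among them, using information from that epoch only. In an announcement or a lottery, every price that encodes a possible value is permitted. The epoch's length $\Lambda$ must be at most $\eta T$ and must be determined by lotteries with fixed probabilities.

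We measure time from the start of the epoch, so all discount weights within it are at least $1-\eta\ge3/4$. Let $V_i$ be seller $i$'s expected discounted profit in one epoch, and let $W=\mathbb E\sum_{t<\Lambda}\delta^t$.

Call a protocol *neutral* if the following holds for every $\rho$ and after every joint history of permitted prices and arbitrary sales. When the others conform, all permitted strategies of a seller give it the same expected discounted profit over the rest of the epoch.

**Lemma 2.** Suppose a protocol is neutral and $V_i\ge(s_i\pi_i-o(1))W$ for all $i$, uniformly on $\mathcal F$. Repeat the protocol, and switch forever to the profile of Lemma 1 after any forbidden price. The result is an equilibrium on $\mathcal F$, with $U_i=TV_i/W$ and $S_i=(s_i+o(1))T$. Its regret is at most $T/W$ times the expected total loss in one epoch.

*Proof.* Since $W=T(1-\mathbb E\delta^\Lambda)$, we have $U_i=TV_i/W$. The regret bound follows from (1). The shares follow from $S_i\ge(s_i-o(1))T$ and $\sum_iS_i\le T$.

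After a forbidden price, Lemma 1 gives equilibrium. At any other history, conforming yields, from later epochs alone, at least

$$(1-\eta)T(z_i+\mu/2)\ge Tz_i+\mu T/4.$$

A forbidden price yields at most $1+Tz_i$. Hence any strategy is weakly improved by conforming forever from the moment it would first post a forbidden price.

It remains to consider strategies that use only permitted prices. By neutrality, using one for finitely many epochs and then conforming gives exactly the conforming payoff. Discounting extends this to infinitely many epochs. ∎

The next device lets a seller experiment without caring which price it tries. A *probe* of $p\in[p_0,1]$ by seller $k$, with *checker* $l$, has three steps.

1. Seller $k$ sells at $p$.
2. Seller $l$ sells at $p$ and then announces its outcome $y\in\{0,1\}$.
3. A lottery decides whether $k$ sells at $p_0$ for the next $\lceil2/g\rceil$ slots or these slots are idle. Its probability makes the expected profit from these slots, discounted to the start of the probe, equal to $1-(p-c_k)y$.

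Step 3 is feasible because the slots are worth at least $\frac34g\lceil2/g\rceil\ge1$. A probe has constant length, and its expected value to $k$ is

$$r_k(p)+1-(p-c_k)\rho(p)=1\tag{2}$$

for every $p$ and $\rho$. The checker's announcement is used only in step 3, so it never affects the checker's profit. In a *reported* probe, $k$ afterwards announces its own outcome from step 1.

All announcements are prescribed to be truthful. Each learning procedure is written as a rule that maps its own earlier prices and outcomes, whatever they are, to a distribution over its next price or output. Prescriptions are thus defined after every permitted history.

**Lemma 3.** There is a constant $C$ such that, for each $i$ and $x\in(0,1)$, a procedure with exactly

$$n(x)=\lceil Cx^{-1/\alpha}\ln^2T\rceil$$

observations does the following with probability at least $1-T^{-2}$. It finds a price $b\in[p_0,1]$ with $r_i(b)\ge\pi_i-x$, and it estimates $\pi_i$ within $x$.

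*Proof.* Run the monopoly policy for $\lceil(4A/x)^{1/\alpha}\rceil$ steps and select one of its prices uniformly. The expected gap $\pi_i-r_i$ of this price is at most $x/4$. So the gap is at most $x/2$ with probability at least $1/2$. Repeat this $\lceil3\log_2T\rceil$ times.

Sample each candidate $O(x^{-2}\ln T)$ times. By Hoeffding's inequality, all their profits are then estimated within $x/4$, except with probability $T^{-3}$. Return the empirically best candidate and its estimate. Since $1/\alpha\ge2$, at most $n(x)$ observations are used, and we pad to that number. ∎

We call this procedure, run through probes, a *survey for $i$ with accuracy $x$*. The probing seller is permitted to choose any prices in $[p_0,1]$.

### B. Two Sellers

In *Demand Learning by the Rival* (DLR), an epoch starts with a lottery that selects seller $j$ with probability $s_j$. The other seller $k$ runs the $n$-step monopoly policy for cost $c_j$, where $n=\lceil T^{1/(1+\alpha)}\rceil$. It does so through probes at freely chosen prices, with checker $j$. It then announces a uniformly chosen one of these prices, $b$. Finally, $j$ sells at $b$ for $\lfloor\eta T/2\rfloor$ slots. Epochs are repeated as in Lemma 2.

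**Theorem 1.** Let $N=2$, let $\mathcal F$ be $\gamma$-learnable, and let $s$ be admissible. For large $T$:

- DLR is an equilibrium on $\mathcal F$, with $S_i=(s_i+o(1))T$.
- Its regret is $O(T^{1/(2-\gamma)})$.

*Proof.* Seller $k$ earns only from probes, so it is indifferent by (2). Seller $j$ chooses only lottery prices and checker announcements. The protocol is therefore neutral.

We have $\mathbb E[\pi_j-r_j(b)]\le An^{-\alpha}$, and all but $o(T)$ slots are sales at $b$. So Lemma 2 applies, with $W=\Theta(T)$. The expected loss in an epoch is $O(n+Tn^{-\alpha})=O(T^{1/(2-\gamma)})$. ∎

### C. Three or More Sellers

To match a monopolist, we let a seller experiment during a constant fraction of all slots. It is made indifferent by receiving a wage based on a rough benchmark price. Sparse audits measure how far its earnings differ from that wage, and the difference is occasionally settled in market time. A third seller receives whatever time remains. We call this *Demand Learning under Audit* (DLA).

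The parameters are

$$\varepsilon=T^{-\alpha/(1+\alpha)^2},\quad \varepsilon'=T^{-\alpha/(1+\alpha)},\quad m=\lceil8\varepsilon^{-2}\ln T\rceil,\quad \beta=\Big\lfloor\frac{\eta T}{3m}\Big\rfloor,\quad L=m\beta,$$

$$B=4\varepsilon L,\qquad \theta=B/g,\qquad M=\lceil(2/g)\ln T\rceil,\qquad \lambda=48(M+1)\varepsilon/g^2 .$$

Thus $L\sim\eta T/3$, $\beta\le\varepsilon L$, and $\lambda\to0$. An epoch has four steps.

**Step 1: Roles.** A lottery selects the *trader* $j$ with probability $s_j$. Put $k=j+1$ and $l=j+2$ modulo $N$. All probes are made by the *auditor* $k$, with checker $l$.

**Step 2: Benchmark.** The auditor runs a survey for $j$ with accuracy $\varepsilon$ and announces the resulting price $b$.

**Step 3: Trading.** A public account starts at $X=B$. There are $m$ blocks, each with $\beta$ slots in which $j$ sells. A block is *open* if $\beta\le X\le2B-\beta$ at its start, and *closed* otherwise.

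In open blocks, $j$ may use any prices in $[p_0,1]$. It is prescribed to follow one run of its $L$-step monopoly policy, continued from block to block. In closed blocks, it must sell at $b$.

Let $\omega\le\beta$ be the total discount weight of a block's selling slots. After the block, a lottery picks one of them, slot $t$ with probability $\delta^t/\omega$. Let $p$ be its price. The auditor makes reported probes of $b$ and $p$, with reports $y$ and $y'$. If the block was open, the account is updated by

$$X\leftarrow X+\omega\big[(b-c_j)y-(p-c_j)y'\big].\tag{3}$$

Thus $X$ always lies in $[0,2B]$, and every block after a closed block is closed.

**Step 4: Settlement.** A lottery ends the epoch with probability $1-\lambda$. Otherwise put $Z=(X+Y)/\lambda$. Here the *bonus* $Y$ is zero, but we allow $Y\in[0,4\theta]$ for use in Section V-D.

The auditor runs surveys for $j$ and $l$ with accuracy $\varepsilon'$, and announces prices $b_j$ and $b_l$. It then makes $M$ reported probes of $b_j$. Let $G$ be the index of the first reported sale, with $G=M$ if there is none. Let $E$ be the indicator that there is none.

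A lottery assigns $L$ final slots, of total discount weight $w'$, as follows:

- With probability $ZG/((b_j-c_j)w')$, seller $j$ sells at $b_j$.
- With probability $ZE/((p_0-c_j)w')$, seller $j$ sells at $p_0$.
- Otherwise, seller $l$ sells at $b_l$.

This is feasible for all reports. Indeed, $X+Y\le6\theta$ and $w'\ge L/2$, so the first two probabilities sum to at most $12\theta(M+1)/(\lambda gL)=1$. The epoch has at most $2L+o(T)\le\eta T$ slots. Epochs are repeated as in Lemma 2.

**Theorem 2.** Let $N\ge3$, let $\mathcal F$ be $\gamma$-learnable, and let $s$ be admissible. For large $T$:

- DLA is an equilibrium on $\mathcal F$, with $S_i=(s_i+o(1))T$.
- Its regret is $O(T^\gamma)$.

*Proof.* **Neutrality.** No seller can influence a lottery.

The auditor earns only from probes. Their number and timing do not depend on its choices, so it is indifferent by (2).

Outside lotteries, seller $l$ chooses only checker announcements. These affect only whether certain slots are idle or used by $k$. Sellers other than $j,k,l$ earn nothing in the epoch.

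Outside lotteries, the trader chooses only prices in open blocks. Consider a settlement and write $x=\rho(b_j)$. Then

$$x\,\mathbb EG+\mathbb EE=x\sum_{n=0}^{M-1}(1-x)^n+(1-x)^M=1 .$$

So the final slots pay $j$ exactly $Z$ in expectation, whatever $\rho$ and $b_j$ are. Step 4 is therefore worth $X+\bar Y$, where $\bar Y$ is the expected bonus given $b$ and given that a settlement occurs.

Given the prices in an open block, the expected change in (3) is

$$\sum_{t\in\text{block}}\delta^t\big(r_j(b)-r_j(p_t)\big).\tag{4}$$

Hence each price chosen by $j$ adds $\delta^tr_j(p_t)$ to its profit and subtracts the same expected amount from its account. This also holds for choices made partway through a block. In both open and closed blocks, expected profit plus expected account change equals $\omega r_j(b)$. So the trader is indifferent at every history, and the protocol is neutral.

Let $w$ be the total weight of the $L$ selling slots in Step 3. It does not depend on $j$, $\rho$, or play. Given $j$ and $b$, we have shown that the trader's expected profit is

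$$w\,r_j(b)+B+\bar Y.\tag{5}$$

Since $W=w+o(T)$ and $w\ge3L/4$, it follows that $V_i\ge(s_i\pi_i-o(1))W$. Lemma 2 applies, and it remains to bound the loss in an epoch.

**Loss in open blocks.** If a block closes, complete the trader's monopoly run on fictitious customers. Let $H$ be the sum of $\pi_j-r_j(p)$ over the $L$ prices of the complete run. Then $\mathbb EH\le AL^\gamma$, and the loss in open blocks is at most $H/g$.

**Loss in closed blocks.** Suppose $r_j(b)\ge\pi_j-\varepsilon$. Failure of this event contributes $O(1)$ to the expected loss.

At any block boundary, $X-B$ is the sum of the terms (4) over the open blocks so far, plus a martingale. The sum lies in $[-\varepsilon L,H]$. The martingale has $m$ increments, each of magnitude at most $2\beta$. By the maximal Azuma inequality, its magnitude ever reaches $\varepsilon L$ with probability at most $2e^{-\varepsilon^2m/8}\le2/T$.

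Closing requires $|X-B|>3\varepsilon L$. It therefore requires either this martingale event or $H>\varepsilon L$. All closed blocks together lose at most $\varepsilon L/g$. By Markov's inequality, their expected loss is at most

$$\frac{\varepsilon L}{g}\Big(\frac{AL^\gamma}{\varepsilon L}+\frac2T\Big)+O(1)=O(T^\gamma).$$

**Other losses.** The remaining slots before a settlement number $O(n(\varepsilon)+m)=O(T^{1/(1+\alpha)^2}\ln^2T)$.

In a settlement, both surveys succeed except with probability $2T^{-2}$. If they succeed, then $\rho(b_j)\ge r_j(b_j)\ge g/2$, so $\Pr(E=1)\le1/T$. The final slots thus lose $O(L\varepsilon'+1)$ in expectation. Settlement contributes

$$O\big(\lambda\,(n(\varepsilon')+M+L\varepsilon')\big)=O\big(T^{1/(1+\alpha)^2}\ln^3T\big).$$

Finally, $(1-\alpha)(1+\alpha)^2=1+\alpha(1-\alpha-\alpha^2)>1$. Hence $1/(1+\alpha)^2<\gamma$, and these other losses are $o(T^\gamma)$. ∎

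### D. Individual Guarantees

Theorem 2 bounds the sum of the sellers' losses. A suitable bonus controls each of them separately. The bonus must estimate the trader's monopoly profit with very small bias. The auditor achieves this cheaply by running accurate surveys only rarely.

**Theorem 3.** Under the assumptions of Theorem 2, for large $T$ there is an equilibrium on $\mathcal F$ in which every seller satisfies

$$|U_i^\rho-s_iT\pi_i^\rho|=O(T^\gamma\ln^{3/2}T)\qquad\text{for all }\rho\in\mathcal F.$$

*Proof.* Put $x_\kappa=\varepsilon2^{-\kappa}$, and let $J$ be the largest integer with $n(x_J)\le T/\ln T$. Then $1\le J=O(\ln T)$ and $Tx_J=O(\Gamma)$, where $\Gamma=T^\gamma\ln^{3/2}T$. We want the mean bonus to be close to

$$\phi=(w+\theta)\pi_j-w\,r_j(b)-B .$$

If the survey in Step 2 succeeds, then $\phi\in[0,\theta]$.

At accuracy $x_\kappa$, a fresh survey estimates $\pi_j$, and $O(n(x_\kappa))$ probes of $b$ estimate $r_j(b)$. Except with probability $O(T^{-2})$, they give an estimate $\hat\phi_\kappa$ with error at most $(2w+\theta)x_\kappa\le\theta2^{-\kappa}$.

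Set $F_0=0$. Let $F_\kappa$ be the point of $[F_{\kappa-1},\,F_{\kappa-1}+4\theta2^{-\kappa}]$ nearest to $\hat\phi_\kappa-\theta2^{-\kappa}$. If all estimates succeed, then

$$\phi-2\theta2^{-\kappa}\le F_\kappa\le\phi .$$

This holds for $\kappa=0$. In the induction step, the right endpoint of the interval is at least $\phi$, so $F_\kappa=\max(F_{\kappa-1},\hat\phi_\kappa-\theta2^{-\kappa})$, which satisfies both bounds.

Now begin each settlement with a lottery that draws a level $\kappa\in\{1,\dots,J\}$ with probability $2^{-\kappa}$. If no level is drawn, $Y=0$. Otherwise the auditor computes $F_1,\dots,F_\kappa$ and announces

$$Y=2^\kappa(F_\kappa-F_{\kappa-1})\in[0,4\theta].$$

This takes $O(n(x_\kappa))=o(T)$ slots, so the bound on epoch length still holds. The expected number of extra slots per epoch is

$$O\Big(\lambda\sum_{\kappa\le J}2^{-\kappa}n(x_\kappa)\Big)=O\big(\lambda2^{-J}n(x_J)\big)=O(Tx_J)=O(\Gamma).$$

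The trader cannot influence $Y$, and the auditor still earns only from probes whose timing it cannot influence. So neutrality is preserved, and the expected loss per epoch is $O(\Gamma)$.

By telescoping, $\bar Y=\mathbb E[F_J\mid b]$. This equals $\phi+O(\Gamma)$ whenever Step 2 succeeds.

Condition on the trader $j$, and divide each seller's expected epoch profit by its monopoly profit. By (5), the trader gets $w+\theta+O(\Gamma)$. The auditor gets $O(\Gamma)$, and the total is $W-O(\Gamma)$. Hence $l$ gets $W-w-\theta+O(\Gamma)$.

The number $\chi=1-(w+\theta)/W$ tends to zero and does not depend on $j$ or $\rho$. If Step 1 uses probabilities $q$ in place of $s$, then

$$V_i/\pi_i=W\big((1-\chi)q_i+\chi q_{i-2}\big)+O(\Gamma).$$

For large $T$, the system $(1-\chi)q_i+\chi q_{i-2}=s_i$ has a unique solution. The solution sums to one and tends to $s$, so it is a probability vector. With this $q$, Lemma 2 completes the proof. ∎

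## VI. Lower Bounds

### A. An Identity for Two Sellers

Let $N=2$ and fix a profile $\sigma$. Define the *crossed law* $Q_{\rho,\rho'}$ by running $\sigma$ with one change. A customer who approaches seller 2 buys according to $\rho$, and a customer who approaches seller 1 buys according to $\rho'$.

Under this law, we evaluate each seller's prices in the market that its rival observes:

$$D(\rho,\rho')=\mathbb E_{Q_{\rho,\rho'}}\sum_t\delta^t\Big[\mathbf 1\{i_t=1\}\Delta_1^\rho(p_t)+\mathbf 1\{i_t=2\}\Delta_2^{\rho'}(p_t)\Big]\ge0 .$$

**Lemma 4.** If $\sigma$ is an equilibrium on $\mathcal F$ and $\rho,\rho'\in\mathcal F$, then

$$U_1^\rho=\mathbb E_{Q_{\rho,\rho'}}\sum_t\delta^tu_1^\rho(a_t),\qquad U_2^{\rho'}=\mathbb E_{Q_{\rho,\rho'}}\sum_t\delta^tu_2^{\rho'}(a_t).\tag{6}$$

Consequently $D(\rho,\rho')=T-S_1(\rho)-S_2(\rho')$, and

$$D(\rho,\rho')+D(\rho',\rho)=R^\rho+R^{\rho'}.\tag{7}$$

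*Proof.* Let $v(h)$ be seller 1's continuation payoff under $\rho$ at the joint history $h$. Suppose two histories differ only in seller 1's sales. Seller 2 has the same continuation strategy at both, and seller 1 best responds to it at both. So $v$ has the same value at both.

In the recursion

$$v(h)=\mathbb E\big[u_1^\rho(a)+\delta\,v(h,a,o_1,o_2)\big],$$

the sale indicators $(o_1,o_2)$ therefore matter only through the law of $o_2$ given the prices $a$. That law is the same under $\rho$ and under $Q_{\rho,\rho'}$, including at ties. So the recursion also holds under $Q_{\rho,\rho'}$. Iterating it and using $0\le v\le T$ gives the first equation in (6). The second is symmetric.

Dividing the equations in (6) by the monopoly profits gives the formula for $D$. Adding the formula with $\rho$ and $\rho'$ interchanged gives (7). ∎

### B. Hard Demand Classes

Split $[p_0,1]$ into equal intervals, one for each distinct cost, in increasing order of cost. Let $\rho_0\in\mathcal D$ be continuous on $[0,1]$ and proportional to $1/(p-c)$ on the interval for cost $c$. On that interval, $\ln r_i^{\rho_0}$ has derivative $1/(p-c_i)-1/(p-c)$. Hence $r_i^{\rho_0}$ is constant and maximal on seller $i$'s own interval.

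Let $I$ be the union of the closed middle thirds of the intervals. Split each middle third into $K\ge8$ equal cells, and let $C_a$ be the union of the $a$-th open cells. Let $\psi_a$ vanish outside $C_a$ and be a symmetric tent of height one on each cell of $C_a$. For $\epsilon K\le\epsilon_*:=(1-p_0)/(6N)$, define

$$\rho_a=\rho_0\,(1+\epsilon\psi_a),\qquad a=1,\dots,K .$$

On $[p_0,1]$, the slope of $\ln\rho_0$ is at most $-1$, and that of $\ln(1+\epsilon\psi_a)$ is at most $1$. So $\rho_a\in\mathcal D$.

We have $\pi_i^{\rho_a}=(1+\epsilon)\pi_i^{\rho_0}$, attained at the midpoint of the $a$-th cell in seller $i$'s interval. Therefore

$$\Delta_i^{\rho_a}(p)\ge\epsilon/2\qquad\text{for }p\notin C_a.\tag{8}$$

On $I$, all these curves take values in $[\rho_0(1),\rho_0(\min I)]\subset(0,1)$. The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. So, for a constant $C_0$,

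$$\mathrm{kl}\big(\rho_0(p),\rho_a(p)\big)\le C_0\epsilon^2\,\mathbf 1\{p\in C_a\}.\tag{9}$$

We also need a curve under which all informative prices are costly. Define $\bar\rho\in\mathcal D$ by $\bar\rho=1-\frac g4(1-\rho_0)$ on $[0,1]$. Since $|\rho_0'|\le1/g$, the slope of $r_i^{\bar\rho}$ on $[c_i,1]$ is at least $1-g/4-1/4\ge1/2$. Thus

$$\Delta_i^{\bar\rho}(p)\ge\zeta:=(1-\max I)/2>0\qquad\text{for }p\in I.\tag{10}$$

Given $\gamma$, choose $\nu\in[0,1]$ with $\gamma=(1+\nu)/(2+\nu)$. For $n\ge0$, put

$$K_n=\lceil8\cdot2^{\nu n}\rceil,\qquad \epsilon_n=\epsilon_*2^{-n}/9.$$

Let $\mathcal F_\gamma$ consist of $\rho_0$, $\bar\rho$, and the curves $\rho_a$ for all the pairs $(K_n,\epsilon_n)$.

**Theorem 4.** For every $\gamma\in[1/2,2/3]$:

- The class $\mathcal F_\gamma$ is $\gamma$-learnable.
- For every $N\ge2$, $R_N^*(\mathcal F_\gamma,T)=\Omega(T^\gamma)$.
- For two sellers, $R_2^*(\mathcal F_\gamma,T)=\Omega(T^{1/(2-\gamma)})$.

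*Proof.* **Learnability.** For horizon $t$, put $n_0=\lceil(\log_2t)/(2+\nu)\rceil$. Run MOSS on the price $1$ and the cell midpoints of all levels $n\le n_0$. There are $O(2^{\nu n_0})$ such prices (when $\nu=0$, the midpoints of all levels coincide). Under every curve in $\mathcal F_\gamma$, one of them earns within $2^{-n_0}$ of the optimum. The regret is $O(\sqrt{2^{\nu n_0}t}+t2^{-n_0})=O(t^\gamma)$.

**A testing inequality.** Fix an equilibrium, let $R$ be its worst-case regret on $\mathcal F_\gamma$, and take $(K,\epsilon)=(K_n,\epsilon_n)$. Let $\tau$ be independent of play, with $\Pr(\tau=t)=\delta^t/T$. Record $\tau$, all play before $\tau$, and $(i_\tau,p_\tau)$.

Let $P_0,\dots,P_K$ be any laws of this record. The sets $C_a$ are disjoint, so Pinsker's and Jensen's inequalities give

$$\frac1K\sum_{a=1}^KP_a(p_\tau\in C_a)\le\frac18+\Big(\frac1{2K}\sum_{a=1}^K\mathrm{KL}(P_0\|P_a)\Big)^{1/2}.\tag{11}$$

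**Any number of sellers.** Let $P_a$ be the law under $\rho_a$. By (1) and (8), $P_a(p_\tau\in C_a)\ge1-2R/(\epsilon T)$. By the chain rule and (9), the divergences sum to at most $C_0\epsilon^2T$.

Take the smallest $n$ with $C_0\epsilon_n^2T/K_n\le1/8$. Then $\epsilon=\Theta(T^{-1/(2+\nu)})$, and (11) gives $R\ge\epsilon T/4=\Omega(T^\gamma)$.

**Two sellers.** One seller has $S_i(\bar\rho)\le T/2$. The argument is symmetric in the sellers, so suppose it is seller 2. Now let $P_a$ be the law of the record under $Q_{\rho_a,\bar\rho}$. By (7),

$$D(\rho_a,\bar\rho)\le2R\qquad\text{for }a=0,\dots,K .$$

First, seller 1 must often charge a price in $C_a$. By Lemma 4,

$$T\,P_a(i_\tau=1)\ge S_1(\rho_a)=T-S_2(\bar\rho)-D(\rho_a,\bar\rho)\ge T/2-2R .$$

For $a\ge1$, (8) and the definition of $D$ give $P_a(i_\tau=1,\ p_\tau\notin C_a)\le4R/(\epsilon T)$. Hence

$$P_a(p_\tau\in C_a)\ge\frac12-\frac{6R}{\epsilon T}.$$

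Second, information about $a$ enters only through seller 2's sales at prices in $I$. By (10) and $D(\rho_0,\bar\rho)\le2R$,

$$T\,P_0(i_\tau=2,\ p_\tau\in I)\le2R/\zeta.$$

The outcome of slot $t$ is recorded with probability at most $\delta^t$. So the chain rule and (9) yield

$$\sum_{a=1}^K\mathrm{KL}(P_0\|P_a)\le C_0\epsilon^2\,T\,P_0(i_\tau=2,\ p_\tau\in I)\le2C_0\epsilon^2R/\zeta .$$

Substituting both estimates in (11), we get

$$\frac38\le\frac{6R}{\epsilon T}+\sqrt{\frac{C_0\epsilon^2R}{\zeta K}},\qquad\text{so}\qquad R\ge\min\Big\{\frac{\epsilon T}{48},\ \frac{\zeta K}{16C_0\epsilon^2}\Big\}.$$

Choose $n$ with $2^n=\Theta(T^{1/(3+\nu)})$. Both terms then have order $T^{(2+\nu)/(3+\nu)}=T^{1/(2-\gamma)}$. ∎

### C. The Minimax Regret

**Theorem 5.** For any fixed number of sellers and any costs $0\le c_1\le\dots\le c_N<p_0<1$,

$$R_N^*(\mathcal D,T)=\begin{cases}\Theta(T^{3/4}),&N=2,\\ \Theta(T^{2/3}),&N\ge3.\end{cases}$$

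*Proof.* The class $\mathcal D$ is $2/3$-learnable, so Theorems 1 and 2 give the upper bounds. An equilibrium on $\mathcal D$ is also an equilibrium on $\mathcal F_{2/3}$, so Theorem 4 gives the lower bounds. ∎

The duopoly lower bound survives two relaxations of Definition 1.

*Remark 1 (small gains from deviating).* Suppose a deviation can gain at most $\xi$ after each joint history. The values compared in Lemma 4 then differ by at most $\xi$, so (6) holds within $\xi T$. The proof of Theorem 4 applies with $R+3\xi T/g$ in place of $R$. The bound $\Omega(T^{3/4})$ therefore persists for $\xi=o(T^{-1/4})$.

*Remark 2 (Nash equilibrium).* Suppose the customer's choice among tied sellers is public. Then the lower bound holds for every profile that is merely a Nash equilibrium under each curve.

To see this, we prove (6) for $\{\rho,\rho'\}=\{\rho_a,\bar\rho\}$. For these pairs, there is $\vartheta>0$ with $\rho\ge\vartheta\rho'$ and $1-\rho\ge\vartheta(1-\rho')$. Under $\rho$, seller 1 still best responds if, whenever approached, it replaces its outcome by a private coin of bias $\rho(p)$. Each such coin is a mixture that puts weight $\vartheta$ on a coin of bias $\rho'(p)$.

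The strategy that uses $\rho'$-coins for the first $n$ slots and $\rho$-coins afterwards thus has positive weight in a best response. So it is itself a best response. Letting $n\to\infty$ gives the first equation in (6), and the second is symmetric.

## VII. Conclusion

We have determined the minimax regret of exact equilibrium learning in discounted Bertrand competition with private sales. Three or more sellers can learn at a monopolist's rate, and each can receive an admissible share of its monopoly profit to nearly the same accuracy. Two sellers, in the worst case, can do no better than to explore first and commit afterwards.

The constructions use a profitable price at which demand is known, and they rely on indifference. The duopoly lower bound concerns strategies that are optimal under every demand curve. It makes no claim about equilibria tailored to a single prior.
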